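# The Value of Overhearing in Dense, Lightly Loaded Wireless Powered Edge Computing With Time-Division Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless powered cooperative edge computing, a receiver can add what it overhears from a distant device to what a nearer relay forwards. This paper asks how much access point (AP) energy such overhearing saves in a crowded cell. We consider time-division decode-and-forward offloading with deterministic path loss of exponent $\alpha\ge2$ and no reception cost. Local computing is assumed to be no cheaper than low-rate offloading from the cell edge. For $n$ randomly placed devices with total spectral load $\sigma\to0$ and $n\sigma^2/\ln n\to\infty$, we prove that the minimum normalized AP energy is $(1+o(1))\mathcal R(\sigma/c)^\alpha$. Here $\mathcal R$ is the nonlinear resistance of a plate whose conductivity is the density of harvested energy. The constant $c$ equals $\pi/\sin(\pi/\alpha)$ with overhearing and $\max_y y\ln(1+y^{-\alpha})$ without it. The limiting saving is therefore the same for all convex cells and all continuous positive device and task densities. It is 11.8 dB for $\alpha=2$. For equal tasks in a uniformly populated disk, we also show that the best pairing of devices saves an asymptotic factor of exactly $2^\alpha$ over no cooperation, while unrestricted cooperation saves an unbounded factor.

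**Index Terms**—Mobile edge computing, wireless power transfer, user cooperation, mutual-information accumulation, continuum limit.

## I. INTRODUCTION

An access point (AP) that offers both wireless power transfer (WPT) and mobile edge computing (MEC) can serve devices that have no energy source of their own. Its energy bill is set by the remote devices, which suffer the path loss once in harvesting and again in offloading. This is the doubly near-far effect [2]. The same broadcast leaves the nearer devices with a surplus, which they can spend on relaying.

Hu, Wong and Yang [1] optimized such relaying for two devices. In their protocol the AP adds the information overheard from the far device to that forwarded by the near one [1, eq. (2)]. For larger systems they suggested pairing devices by their distances from the AP.

In a crowded cell, relays are available almost everywhere and hop lengths can be tuned freely. One might then expect weak overheard signals to become dispensable. *How much AP energy does overhearing save once routes, powers and time shares are all optimized, and how much of the benefit of cooperation survives pairing?*

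### A. Prior Works

Near-far cooperation under WPT was proposed in [3]. It was applied to MEC in [1], and with an energy-efficiency objective in [5]. Multi-user offloading without relaying was optimized in [4], and clustered cooperation in [6]. These works compute allocations for a given network. They do not give the optimum of a large cell as a function of its layout.

Adding information from several transmitters is known as mutual-information accumulation. Draper *et al.* [7] showed that it gains a factor $\pi^2/6$ on a regular line with $\alpha=2$ at low signal-to-noise ratio. They observed larger gains at higher power and treated planar networks by simulation. Urgaonkar and Neely [8] solved minimum-delay routing on a line and gave exponential-time optimal algorithms for general topologies. For planar broadcast without a deadline, the gain of energy accumulation was determined up to constant factors in [9]. The best hop length without accumulation, which underlies our constant $c_{\rm H}$, was studied in [10]. We know of no earlier exact value for the accumulation gain in a planar network with many sources, individual energy budgets and a deadline.

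Electrical descriptions of dense networks appear in [11]–[13], where a continuum cost is part of the model. Here the continuum cost and its constant are derived from the discrete problem. Our converse adapts the summation over cuts used in transport-capacity bounds [14]. Our achievability proof uses the duality between congestion and path metrics familiar from [15].

### B. Our Contributions

All results concern the time-division decode-and-forward model of Section II.

- We prove a lower bound on the AP energy for every finite layout, covering all packet splittings and decoding orders (Theorem 1).
- For dense, lightly loaded random cells, we find the asymptotic minimum energy with and without overhearing (Theorem 2). The ratio of the two depends only on $\alpha$.
- In the same regime, a design of minimum AP *power* charges for a fraction $1/\alpha$ of the block. It uses $(\alpha/(\alpha-1))^{\alpha-1}$ times the minimum *energy* (Corollary 3).
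- For a lightly loaded uniform disk with equal tasks, the best pairing gains $2^\alpha$ asymptotically, and pairing by distance alone gains nothing (Theorem 3).

Section II gives the model and Section III the results. Section IV evaluates the constants, Section V discusses extensions and limitations, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

The AP is node $0$, at $x_0=0$ in the plane. Device $D_i$, $1\le i\le n$, is at $dx_i$, where $d$ is the cell radius and the $x_i$ are distinct with $0<|x_i|\le1$. A link of length $l$ has power gain $g_0l^{-\alpha}$, with $\alpha\ge2$. The bandwidth is $B$ and the noise power is $N_0$.

A block of length $T$ begins with WPT at power $P_0$ for time $t_0$, from which $D_i$ harvests $\nu g_0(d|x_i|)^{-\alpha}P_0t_0$. Offloading takes place in the remaining window $\tau=T-t_0$. As in [1], we neglect the costs of reception, decoding, edge execution and returning results.

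### A. Computation Task Model

Device $D_i$ has $I_i$ arbitrarily divisible input bits, and computing one bit locally costs energy $C_iQ_i$. We measure time in units of $\tau$, power in units of $N_0d^\alpha/g_0$, and data in units of $B\tau/\ln2$ bits. Put

$$
b_i=\frac{I_i\ln2}{B\tau},\qquad
\mathcal E=\frac{n\nu g_0^2P_0t_0}{N_0d^{2\alpha}\tau},\qquad
\mu_i=\frac{Bg_0d^{-\alpha}C_iQ_i}{N_0\ln2}. \tag{1}
$$

In these units $D_i$ has data $b_i$ and energy $\mathcal E|x_i|^{-\alpha}/n$. Computing $\ell_i\in[0,b_i]$ units locally costs $\mu_i\ell_i$.

The number $\mu_i$ is the offloading priority indicator of [1], evaluated at the cell edge. We assume $\mu_i\ge1$ throughout, so local computing is no cheaper than low-rate transmission from the edge. An upper limit on $\ell_i$ due to CPU speed may be added without changing any result.

### B. User Cooperation Model

Each device splits its $b_i-\ell_i$ offloaded units into finitely many packets. The window is divided into finitely many slots. In slot $s$, one device $i_s$ transmits one packet that it already holds, with power $p_s$ for time $t_s$. Every other node $j$ obtains the amount

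$$
t_s\ln\left(1+p_s|x_{i_s}-x_j|^{-\alpha}\right) \tag{2}
$$

of information about that packet. Initially a packet is held only by its owner. We compare two kinds of receivers.

- A *combining* receiver holds a packet once the amounts (2), summed over the past slots of that packet, reach its size. This is the accumulation model of [7], [8].
- A *hop-by-hop* receiver holds a packet once the amount (2) from a single slot reaches its size.

The protocol of [1] is a three-slot schedule with combining receivers.

### C. Problem Formulation

For each kind of receiver, the minimum normalized AP energy is

$$
\begin{aligned}
\text{(P1)}:\quad \mathcal E^\star=\inf\ &\mathcal E\\
\text{s.t. }\ &\text{the AP finally holds every packet},\qquad \sum_s t_s\le1,\\
&\mu_i\ell_i+\sum_{s:\,i_s=i}p_st_s\le\frac{\mathcal E}{n|x_i|^\alpha}\quad\text{for all }i.
\end{aligned}
$$

The optimization is over local shares, packets, slots and powers.

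## III. THE MINIMUM ENERGY OF COOPERATIVE MEC

### A. A Lower Bound for Every Layout

Define

$$
c_{\rm C}=\frac{\pi}{\sin(\pi/\alpha)},\qquad c_{\rm H}=\max_{y>0}\,y\ln(1+y^{-\alpha}). \tag{3}
$$

Below, $c$ means $c_{\rm C}$ for combining receivers and $c_{\rm H}$ for hop-by-hop receivers.

**Lemma 1:** For $p\ge0$,

$$
\int_0^\infty\ln(1+py^{-\alpha})\,dy=c_{\rm C}\,p^{1/\alpha},\qquad
\max_{y>0}\,y\ln(1+py^{-\alpha})=c_{\rm H}\,p^{1/\alpha}.
$$

*Proof:* Rescaling $y$ reduces both claims to $p=1$. Integration by parts turns the integral into $\alpha\int_0^\infty(1+y^\alpha)^{-1}dy=\pi/\sin(\pi/\alpha)$. ∎

Thus $c_{\rm C}$ is the whole area under the curve of rate against distance, and $c_{\rm H}$ is the area of the largest rectangle under it.

**Theorem 1 (Potential Bound):** Let $\phi_0=0$, let $\phi_1,\dots,\phi_n\ge0$, and let $r\in(0,\infty]$. Let $\Lambda_i$ be the maximum of $(\phi_i-\phi_j)^+/|x_i-x_j|$ over nodes $j$ with $0<|x_i-x_j|\le r$, or zero if there is no such node. Every feasible point of (P1) satisfies

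$$
\sum_{i=1}^n(b_i-\ell_i)\phi_i\le
c\left(\frac{\mathcal E}{n}\sum_{i=1}^n\frac{\Lambda_i^\alpha}{|x_i|^\alpha}\right)^{1/\alpha}
+\frac{\mathcal E}{nr^\alpha}\sum_{i=1}^n\frac{\phi_i}{|x_i|^\alpha}. \tag{4}
$$

*Proof:* See Appendix A. ∎

**Corollary 1 (Data Times Squared Distance):** For every layout and every feasible point of (P1),

$$
\sum_{i=1}^n(b_i-\ell_i)|x_i|^2\le2c\,\mathcal E^{1/\alpha}. \tag{5}
$$

*Proof:* Take $\phi_i=|x_i|^2$ and $r=\infty$. Then $\Lambda_i\le2|x_i|$. ∎

### B. The Exact Limit for Dense Cells

We make two assumptions.

**(A1)** The cell $\Omega$ is a compact convex subset of the unit disk with $0$ in its interior. The functions $f$ and $a$ are continuous and positive on $\Omega$, with $\int f=\int af=1$. The points $x_1,x_2,\dots$ are independent with density $f$, and $b_i=\sigma a(x_i)/n$.

**(A2)** As $n\to\infty$, the load $\sigma=\sigma_n$ satisfies $\sigma\to0$ and $n\sigma^2/\ln n\to\infty$.

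Asymptotically, $\sigma$ is the total input size in nats divided by $B\tau$. Efficient transmissions will have range of order $\sigma$. So (A2) says that this range is small compared with the cell and still contains many devices.

Define the *resistance* of the cell by

$$
\mathcal R=\sup_\phi\ \frac{\left(\int_\Omega\phi\,af\,dx\right)^\alpha}{\int_\Omega|\nabla\phi|^\alpha f\,|x|^{-\alpha}\,dx}, \tag{6}
$$

where $\phi$ ranges over nonzero Lipschitz functions with $\phi\ge0$ and $\phi(0)=0$. The choice $\phi=|x|^2$ shows that $\mathcal R>0$. Integration along rays gives $\int_\Omega\phi\le\frac12\int_\Omega|\nabla\phi|/|x|$, so $\mathcal R<\infty$ by Hölder's inequality.

**Theorem 2 (Resistance Law):** Under (A1) and (A2), for either kind of receiver, almost surely

$$
\mathcal E^\star=(1+o(1))\,\mathcal R\,(\sigma/c)^\alpha. \tag{7}
$$

This value is achievable without local computing. In particular, the ratio of the minimum AP energies without and with combining converges to

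$$
(c_{\rm C}/c_{\rm H})^\alpha, \tag{8}
$$

independently of $\Omega$, $f$ and $a$.

*Proof:* See Appendix B for the lower bound and Appendix C for achievability. ∎

**Remark 1 (Electrical Interpretation):** Let $\alpha=2$, and regard $\Omega$ as a plate grounded at the AP. Give it the conductivity $f(x)|x|^{-2}$, which is proportional to the energy harvested per unit area. By Dirichlet's principle, $\mathcal R$ is the heat dissipated when a unit current is injected with density $af$. For $\alpha>2$ the conductor is nonlinear.

**Remark 2 (Physical Units):** With total input size $I=\sum_iI_i$, the minimum of $P_0t_0$ for a window $\tau$ is

$$
E^\star(\tau)=(1+o(1))\,\frac{N_0d^{2\alpha}\,\mathcal R}{n\nu g_0^2\,\tau^{\alpha-1}}\left(\frac{I\ln2}{cB}\right)^\alpha. \tag{9}
$$

Halving the window therefore costs a factor $2^{\alpha-1}$, even though the load is light. Spare time is valuable because it allows shorter hops.

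**Corollary 2 (Circular Cells):** Let $\Omega$ be the unit disk, let $f$ and $a$ be radial, and put $F(r)=\int_{|x|>r}af$. Then

$$
\mathcal R=\left[\int_0^1\left(\frac{F(r)^\alpha}{2\pi f(r)}\right)^{1/(\alpha-1)}r\,dr\right]^{\alpha-1}. \tag{10}
$$

For uniform $f$ and equal tasks, $\mathcal R=2^{-\alpha}\left(\frac{\alpha-1}{2\alpha-1}\right)^{\alpha-1}$.

*Proof:* Let $G(r)$ be the mean of $|\nabla\phi|$ on the circle of radius $r$. Then $\int\phi af\le\int_0^1FG\,dr$. By Jensen's inequality, the denominator of (6) is at least $\int_0^12\pi fG^\alpha r^{1-\alpha}dr$. Hölder's inequality now bounds (6) by (10). Equality holds for the radial function with $\phi'(r)=r\,(F/(2\pi f))^{1/(\alpha-1)}$. In the uniform case, $f=1/\pi$ and $F=1-r^2$. ∎

If $f$ is uniform and $a$ concentrates near the edge, (10) tends to $2^{-\alpha}$. Hence the constant $2c$ in (5) cannot be lowered.

### C. Transmit Energy Versus Transmit Power

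For two devices, [1, Theorem 3] asserts that minimizing $P_0$ and minimizing $P_0t_0$ are equivalent. We keep the two objectives apart, because doubling $P_0$ and halving $t_0$ preserves all harvested energies while lengthening the window.

**Corollary 3 (The Power-Minimizing Design):** Let (A1) and (A2) hold with $\sigma$ defined for the window $T$. Almost surely, every sequence of feasible designs whose power $P_0$ is within a factor $1+o(1)$ of the least possible satisfies

$$
\frac{t_0}{T}\to\frac1\alpha,\qquad
\frac{P_0t_0}{\inf_{\tau<T}E^\star(\tau)}\to\left(\frac{\alpha}{\alpha-1}\right)^{\alpha-1}.
$$

*Proof:* The functions $h_n(s)=E^\star(sT)/E^\star(T)$ are nonincreasing on $(0,1]$. By (9), almost surely they converge to $s^{1-\alpha}$ at every rational $s$, and hence locally uniformly. The least power for the window $sT$ is proportional to $h_n(s)/(1-s)$. Monotonicity keeps its near-minimizers away from $0$, and $h_n\ge1$ keeps them away from $1$. They therefore converge to the unique minimizer $s=1-1/\alpha$ of $s^{1-\alpha}/(1-s)$. Both claims follow. ∎

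### D. Cooperation in Pairs

Suppose now that the devices are partitioned into groups, and that a packet may be transmitted only by members of its owner's group. A *pairing* has groups of size at most two. The window may be shared among the groups in any way.

**Theorem 3 (The Value of Pairing):** Let the devices be independent and uniform in the unit disk, with $b_i=\sigma/n$ and combining receivers. Let $n\to\infty$ and $\sigma\to0$. The following hold in probability.

1. Without cooperation, or with any pairing chosen from the distances $|x_i|$ alone, $\mathcal E^\star/\sigma\to1$.
2. For the best pairing, $\mathcal E^\star/\sigma\to2^{-\alpha}$. The three-slot protocol of [1] within each pair suffices.
3. For fixed $k$, every partition into groups of size at most $k$ has $\mathcal E^\star/\sigma\ge k^{-\alpha}-o(1)$.

*Proof:* See Appendix D. ∎

**Remark 3 (Whom to Pair):** In the limiting construction, a device at radius $r>1/\sqrt2$ takes a partner on its own ray, at radius $1/(2r)$ or $r-1/(2r)$. Angular information is essential, by part 1. Under (A2), groups of bounded size lose a factor of order $\sigma^{1-\alpha}$ against unrestricted cooperation.

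## IV. NUMERICAL RESULTS

Table I evaluates the limits above. The entries come from the formulas, not from simulation.

**TABLE I: Limiting constants**

| $\alpha$ | $c_{\rm C}$ | $c_{\rm H}$ | Gain from overhearing, (8) | Gain of best pairing, $2^\alpha$ | Energy ratio in Corollary 3 |
|---|---|---|---|---|---|
| 2 | 3.142 | 0.805 | 11.8 dB | 6.0 dB | 2.00 |
| 2.5 | 3.303 | 0.956 | 13.5 dB | 7.5 dB | 2.15 |
| 3 | 3.628 | 1.124 | 15.3 dB | 9.0 dB | 2.25 |
| 4 | 4.443 | 1.479 | 19.1 dB | 12.0 dB | 2.37 |

For the uniform disk with equal tasks and $\alpha=2$, the leading terms of $\mathcal E^\star$ are

$$
\underbrace{\sigma}_{\text{no cooperation}},\qquad
\underbrace{\sigma/4}_{\text{best pairing}},\qquad
\underbrace{\sigma^2/(12c_{\rm H}^2)}_{\text{hop-by-hop relaying}},\qquad
\underbrace{\sigma^2/(12\pi^2)}_{\text{relaying with overhearing}}.
$$

We prove no rate of convergence, so these values are not predictions for small networks.

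## V. EXTENSIONS

- **Limited Combining:** Suppose that a receiver may combine at most $M$ slots per packet. Appendix C still applies, with $c$ replaced by $\sup_\theta\theta\sum_{m=1}^M\ln(1+(m\theta)^{-\alpha})$. For $\alpha=2$, taking $M=4$ and $\theta=1/2$ already gains more than 5 dB over hop-by-hop relaying. We have no matching converse for $1<M<\infty$.
- **Directional WPT:** Suppose that the harvested energy is multiplied by a fixed continuous positive function of position. The proofs of Theorem 2 go through with this function inserted in the denominator of (6), and (8) is unchanged.
- **Other Physical Layers:** Our lower bounds do not cover simultaneous transmissions, coding across packets, or relaying without decoding. Fading, reception energy and near-field corrections are also outside the model.

## VI. CONCLUSION

For dense, lightly loaded cells with time-division decode-and-forward offloading, the minimum AP energy separates into a resistance set by the layout and a constant set by the receivers. Overhearing improves that constant from the largest rectangle under the rate-distance curve to the whole area under it. In a uniform disk with equal tasks, pairing captures only a bounded part of the unbounded gain from cooperation.

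## APPENDIX A: PROOF OF THEOREM 1

Fix a packet of size $z$ with owner $o$. We claim that

$$
z\phi_o\le\sum_s t_s\left(c\,\Lambda_{i_s}p_s^{1/\alpha}+r^{-\alpha}\phi_{i_s}p_s\right), \tag{11}
$$

where the sum is over the slots of this packet.

*Combining receivers.* Fix a level $h\in(0,\phi_o)$. Let $j$ be a first node with $\phi_j\le h$ to hold the packet. Such a node exists because $\phi_0=0$. Every device $i$ that has transmitted the packet by then has $\phi_i>h$.

If $|x_i-x_j|\le r$, then $\Lambda_i|x_i-x_j|\ge\phi_i-h$. Otherwise, the rate from $i$ to $j$ at power $p$ is at most $pr^{-\alpha}$. Therefore

$$
z\le\sum_{s:\,\phi_{i_s}>h}t_s\left[\ln\left(1+\frac{p_s\Lambda_{i_s}^\alpha}{(\phi_{i_s}-h)^\alpha}\right)+p_sr^{-\alpha}\right].
$$

Integrating over $h$ and applying Lemma 1 gives (11).

*Hop-by-hop receivers.* Trace the first decodings backward from the AP. This gives a path from $o$ to $0$ whose hops use distinct slots. A hop from $i$ to $j$ of length $l$, in slot $s$, satisfies $z\le t_s\ln(1+p_sl^{-\alpha})$.

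If $l\le r$, Lemma 1 gives $z(\phi_i-\phi_j)^+\le z\Lambda_il\le c_{\rm H}t_s\Lambda_ip_s^{1/\alpha}$. If $l>r$, then $z(\phi_i-\phi_j)^+\le\phi_it_sp_sr^{-\alpha}$. Summing along the path gives (11).

Now sum (11) over all packets. By Hölder's inequality,

$$
\sum_st_s\Lambda_{i_s}p_s^{1/\alpha}\le\Big(\sum_st_s\Big)^{1-1/\alpha}\Big(\sum_st_sp_s\Lambda_{i_s}^\alpha\Big)^{1/\alpha}.
$$

The time and energy constraints of (P1) then give (4). ∎

## APPENDIX B: PROOF OF THE LOWER BOUND IN THEOREM 2

We first remove the randomness. By (A2), choose $\eta=\eta_n$ with $\eta/\sigma\to0$ and $n\eta^2/\ln n\to\infty$. Partition $\Omega$ into the Voronoi regions of a maximal $(\eta/2)$-separated subset, and call these regions *tiles*. Each tile has diameter at most $\eta$. By convexity, its area is at least a constant times $\eta^2$.

The Chernoff bound, a union bound and the Borel–Cantelli lemma show that, almost surely,

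$$
\#\{i\le n:x_i\in\Delta\}=(1+o(1))\,n\int_\Delta f\quad\text{uniformly over tiles }\Delta. \tag{12}
$$

Here and in Appendix C we fix a realization satisfying (12). It has $\frac1n\sum_i h(x_i)\to\int hf$ for every continuous $h$.

Suppose that $\mathcal E=(A\sigma/c)^\alpha$ is feasible for infinitely many $n$, where $0<A<\mathcal R^{1/\alpha}$. By (6), some admissible $\phi$ satisfies

$$
\int\phi\,af>A\left(\int|\nabla\phi|^\alpha f|x|^{-\alpha}\right)^{1/\alpha}. \tag{13}
$$

Replace $\phi$ by $(\phi-\delta)^+$ for a small $\delta>0$, extend it to a nonnegative Lipschitz function on the plane, and mollify it. The mollified gradients converge boundedly almost everywhere. So we may assume in (13) that $\phi$ is smooth, nonnegative and zero near the origin.

Put $\Lambda^{(r)}(x)=\max_{|y-x|\le r}|\nabla\phi(y)|$. For small $r$, this is a continuous function that vanishes near the origin. Apply Theorem 1 with $\phi_i=\phi(x_i)$, for which $\Lambda_i\le\Lambda^{(r)}(x_i)$.

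The last term of (4) is $O(\sigma^\alpha)=o(\sigma)$. Since $\mu_i\ge1$, we also have

$$
\sum_i\ell_i\phi_i\le\frac{\mathcal E}{n}\sum_i\phi_i|x_i|^{-\alpha}=o(\sigma).
$$

Dividing (4) by $\sigma$ and letting $n\to\infty$ gives

$$
\int\phi\,af\le A\left(\int(\Lambda^{(r)})^\alpha f|x|^{-\alpha}\right)^{1/\alpha}.
$$

Letting $r\to0$ contradicts (13). ∎

## APPENDIX C: PROOF OF ACHIEVABILITY IN THEOREM 2

The argument is by duality. If an energy level is infeasible, there are prices for time and energy under which delivery costs at least the value of all available resources. We smooth these prices and use relay chains to deliver the data more cheaply.

**Lemma 2 (Relay Chains):** For each $c'\in(0,c)$ there are $\theta,t'>0$ with the following property. Let $r>0$, and let $j_0,\dots,j_N$ be devices, possibly repeated, with consecutive distances at most $\theta r$. Suppose that $j_0$ holds a packet of unit size. Then $j_0,\dots,j_{N-1}$ can deliver it to $j_N$ by transmitting in turn at power $r^\alpha$, the first for time $t'+\theta/c'$ and the others for time $\theta/c'$.

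*Proof:* Choose $\theta$ and $M$ such that

$$
\theta\sum_{m=1}^M\ln(1+(m\theta)^{-\alpha})\ge c'.
$$

For hop-by-hop receivers this is possible with $M=1$. For combining receivers, the left side is a Riemann sum for the integral in Lemma 1. Put $t'=1/\ln(1+(M\theta)^{-\alpha})$.

The distance from $j_{k-m}$ to $j_k$ is at most $m\theta r$. Hence each $j_k$ with $k\le M$ holds the packet after the first slot. For $k>M$, either $j_k$ already holds it, or the preceding $M$ slots supply at least one unit of information. ∎

Suppose that $A>\mathcal R^{1/\alpha}$ and that, for infinitely many $n$, the value $\mathcal E=(A\sigma/c)^\alpha$ is infeasible without local computing. We derive a contradiction. Limits are taken along these $n$, passing to subsequences as needed.

*Step 1: Prices.* Consider all schedules that deliver all the data, ignoring the time and energy constraints. Their vectors $(t,e_1,\dots,e_n)$ of total duration and device energies form a convex set. Indeed, two schedules can be scaled, in both packet sizes and durations, and then concatenated.

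This set is disjoint from the open convex set $\{t<1,\ e_j<\mathcal E|x_j|^{-\alpha}/n\text{ for all }j\}$. A separating functional must have nonnegative coefficients, which we write as $(\lambda,\sigma^{-\alpha}v_1,\dots,\sigma^{-\alpha}v_n)$. Put $V=\frac1n\sum_jv_j|x_j|^{-\alpha}$ and normalize so that $\lambda+V=1$. We may assume that $(\lambda,V)\to(\lambda_*,V_*)$.

Let $U_i$ be the infimum of

$$
\sigma\sum_st_s\left(\lambda+\sigma^{-\alpha}p_sv_{i_s}\right)
$$

over slot sequences that deliver a unit packet from $D_i$ to the AP. Apply the separation inequality to schedules that send each $b_i$ as one packet. This gives

$$
\frac1n\sum_ia(x_i)U_i\ge\lambda+(A/c)^\alpha V. \tag{14}
$$

*Step 2: Tile averages.* Let $\bar v(y)$ and $\bar U(y)$ be the averages of $v_j$ and $U_j$ over the devices in the tile containing $y$. These devices satisfy $|x_j|\le|y|+\eta$. Hence (12) gives

$$
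\int\bar v\,f\,(|y|+\eta)^{-\alpha}dy\le(1+o(1))V,\qquad\int\bar v\le C. \tag{15}
$$

Constants denoted by $C$ depend only on $\alpha,\Omega,f,a$. By (12) and the continuity and positivity of $a$, the left side of (14) equals $(1+o(1))\int\bar Uaf$.

Fix $c'\in(0,c)$ and $u>0$. Let $y_0,\dots,y_N\in\Omega$ have consecutive distances at most $\theta\sigma u-2\eta$. Choose a uniformly random device in the tile of each $y_k$, and apply Lemma 2 with $r=\sigma u$. Append a nearly optimal delivery from the last device and take expectations. We obtain

$$
\bar U(y_0)\le\bar U(y_N)+\sigma t'\big(\lambda+u^\alpha\bar v(y_0)\big)+\frac{\sigma\theta}{c'}\sum_{k=0}^{N-1}\big(\lambda+u^\alpha\bar v(y_k)\big). \tag{16}
$$

Direct transmission to the AP at power $(2\sigma)^\alpha$ also gives

$$
\bar U(y)\le C\sigma\,(1+\bar v(y))\qquad\text{for }|y|\le\sigma. \tag{17}
$$

*Step 3: Smoothing.* Identify the plane with $\mathbb C$ and fix $\epsilon\in(0,1/2)$. The set

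$$
\{\zeta:\ |\zeta|\le1,\ |\zeta-1|\le\epsilon,\ \zeta\Omega\subset\Omega\}
$$

contains a neighborhood of $1-\epsilon/2$. Let $\zeta$ be a random point of this set with a smooth density $K$. For $y\ne0$ define

$$
\tilde U(y)=\mathbb E\,\bar U(\zeta y),\qquad
\tilde v(y)=\mathbb E\,\bar v(\zeta y)=|y|^{-2}\int_\Omega K(z/y)\,\bar v(z)\,dz.
$$

Multiplication by $\zeta$ fixes the AP and does not increase distances. So (16) and (17) also hold with tildes in place of bars.

If $|y|\ge\sigma$, the last integrand vanishes unless $|z|+\eta\le2|y|$. By (15) and $\alpha\ge2$,

$$
\tilde v(y)\le C_\epsilon|y|^{\alpha-2}\le C_\epsilon\qquad\text{for }|y|\ge\sigma, \tag{18}
$$

where $C_\epsilon$ may also depend on $K$.

Since $K$ is smooth and $\int\bar v\le C$, the functions $\tilde v$ are equicontinuous on compact subsets of $\Omega\setminus\{0\}$. A subsequence converges there, locally uniformly, to a bounded continuous function $v_*$.

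Substitute $z=\zeta y$ in $\int\tilde vf(|y|+\eta)^{-\alpha}dy$. Use $|y|\ge|z|$ together with the uniform continuity and positivity of $f$. Then (15) and Fatou's lemma give

$$
\int v_*f|y|^{-\alpha}dy\le(1+\omega(\epsilon))V_*, \tag{19}
$$

where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

*Step 4: The limiting delivery cost.* Apply the smoothed form of (16) along the ray from $y$ to $\sigma y/|y|$, with $u=1$, $c'=c/2$ and $N=\lceil2|y|/(\theta\sigma)\rceil$. Together with (17) and (18), this yields

$$
\tilde U(y)\le C_\epsilon|y|\qquad\text{for }|y|\ge\sigma. \tag{20}
$$

Put $U_*(y)=\limsup\tilde U(y)$. By (20), $U_*(y)\to0$ as $y\to0$.

Now let $c'<c$ and $u>0$ be arbitrary. Take a segment $[y,y']\subset\Omega\setminus\{0\}$ of length $l$, and divide it into $N=\lceil l/(\theta\sigma u-2\eta)\rceil$ equal parts. Since $\sigma\theta N\to l/u$, the smoothed form of (16) gives

$$
U_*(y)\le U_*(y')+\frac1{c'}\int_{[y,y']}\left(\frac{\lambda_*}{u}+u^{\alpha-1}v_*\right)ds. \tag{21}
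$$

For all $\lambda,v\ge0$,

$$
\inf_{u>0}\left(\frac\lambda u+u^{\alpha-1}v\right)=\gamma\lambda^{1-1/\alpha}v^{1/\alpha},\qquad\gamma=\alpha(\alpha-1)^{1/\alpha-1}. \tag{22}
$$

Subdivide the segment. On each piece, apply (21), bound $v_*$ by its maximum there, and optimize $u$. Refining the subdivision and letting $c'\to c$ gives

$$
U_*(y)\le U_*(y')+\frac\gamma c\lambda_*^{1-1/\alpha}\int_{[y,y']}v_*^{1/\alpha}ds.
$$

Let $\psi(y)$ be the infimum of $\int v_*^{1/\alpha}ds$ over polygonal paths in $\Omega$ from $y$ to $0$. Sum the last inequality along such a path, up to a point tending to its first visit to $0$. This gives $U_*\le(\gamma/c)\lambda_*^{1-1/\alpha}\psi$.

The function $\psi$ is nonnegative and Lipschitz, with $\psi(0)=0$ and $|\nabla\psi|^\alpha\le v_*$ almost everywhere. Thus (6) and (19) imply

$$
\int U_*af\le\frac{\gamma}{c}\lambda_*^{1-1/\alpha}\big(\mathcal R(1+\omega(\epsilon))V_*\big)^{1/\alpha}. \tag{23}
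$$

*Step 5: Removing the smoothing.* For fixed $\zeta$, apply (16) with $u=1$, $c'=c/2$, $N=\lceil2\epsilon/(\theta\sigma)\rceil$ and

$$
y_k=\zeta_ky,\qquad\zeta_k=1+k(\zeta-1)/N.
$$

These points lie in $\Omega$ by convexity. Since $|\zeta_k|\ge1/2$, we have $\int\bar v(\zeta_ky)\,dy\le4\int\bar v\le C$.

Multiply (16) by $af$, integrate over $|y|\ge\sigma$, and average over $\zeta$. The region $|y|<\sigma$ contributes $o(1)$ to $\int\bar Uaf$, by (15) and (17). Hence

$$
\int\bar Uaf\le\int_{|y|\ge\sigma}\tilde Uaf+C\epsilon+o(1).
$$

By (20) and the reverse Fatou lemma, the upper limit of the integral on the right is at most $\int U_*af$. Combine this with (14) and (23), and let $\epsilon\to0$. The numbers $\lambda_*$ and $V_*$ were fixed before $\epsilon$, so

$$
\lambda_*+(A/c)^\alpha V_*
\le\frac{\mathcal R^{1/\alpha}}{c}\,\gamma\lambda_*^{1-1/\alpha}V_*^{1/\alpha}
\le\frac{\mathcal R^{1/\alpha}}{A}\Big(\lambda_*+(A/c)^\alpha V_*\Big).
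$$

The second inequality is (22) with $u=A/c$. Since $\lambda_*+V_*=1$ and $A>\mathcal R^{1/\alpha}$, this is a contradiction. ∎

## APPENDIX D: PROOF OF THEOREM 3

*Part 3 and the lower bound in part 2.* Since $\ln(1+s)\le s$ and $\mu_i\ge1$, a unit of $D_i$'s energy computes, or conveys to the AP, at most $|x_i|^{-\alpha}$ units of data. A group $G$ lying entirely outside radius $r$ therefore requires

$$
\frac{|G|\sigma}{n}\le\frac{\mathcal E}n\sum_{i\in G}|x_i|^{-2\alpha},\qquad\text{so}\qquad\mathcal E\ge\sigma r^{2\alpha}.
$$

If $r^2<1/k$, then with probability tending to one fewer than $n/k$ devices lie within radius $r$. There are at least $n/k$ groups, so such a group exists. Now let $r^2\uparrow1/k$.

*Part 1.* Direct transmission in slots of length $1/n$ is feasible with $\mathcal E=e^\sigma-1$.

For the converse, suppose that $D_i$ is alone, or that its partner $D_j$ has $|x_i-x_j|\ge|x_i|$. Whichever of the partner and the AP first decodes a packet of $D_i$ has heard that packet only from $D_i$, over a distance at least $|x_i|$. As above, $\mathcal E\ge\sigma|x_i|^{2\alpha}$.

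Given all the distances, the angles of the devices are independent and uniform. So each pair independently subtends an angle of at least $\pi/2$ at the AP with probability $1/2$, in which case $|x_i-x_j|\ge|x_i|$. For any $\delta>0$, the number of groups containing a device beyond radius $1-\delta$ tends to infinity. Hence $\mathcal E^\star\ge\sigma(1-\delta)^{2\alpha}$ with probability tending to one.

*Achievability in part 2.* For $r\in[1/\sqrt2,1]$ put

$$
\rho_+(r)=\frac1{2r},\qquad\rho_-(r)=r-\frac1{2r}.
$$

As $r$ increases, $\rho_-$ rises from $0$ to $1/2$ and $\rho_+$ falls from $1/\sqrt2$ to $1/2$. For $0<|y|\le1/\sqrt2$, let $S(y)$ be the point on the ray through $y$ whose radius $r$ satisfies $|y|\in\{\rho_-(r),\rho_+(r)\}$.

The identity $\rho_+^2-\rho_-^2=1-r^2$ shows that $S$ carries area measure on the inner disk to area measure on the outer annulus. Since $\rho_++\rho_-=r$ and $\rho_\pm\le1/(2r)$,

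$$
|S(y)|\,|y|\le\tfrac12,\qquad|S(y)|\,|S(y)-y|\le\tfrac12. \tag{24}
$$

Fix $\delta\in(0,1/4)$. Call a device at $y$ *near* if $|y|\le(1+\delta)/\sqrt2$, and give it the label $S(y/(1+\delta))$. Call the other devices *far*. Partition the annulus into finitely many sets of positive area and diameter at most $\delta$.

The labels have $(1+\delta)^2$ times the density of the devices. So, with probability tending to one, each set contains more labels than far devices. Pair each far device with a distinct near device whose label lies in the same set, and leave the remaining near devices alone.

Put $\beta=1/2+4\delta$. Every near device has $|y|^2\le\beta$. By (24), a far device at $x$ and its partner at $y$ satisfy

$$
|x|\,|y|\le\beta,\qquad|x|\,|x-y|\le\beta. \tag{25}
$$

Take $\mathcal E=(1+\delta)\beta^\alpha\sigma$, and give every slot the length $1/(2n)$. For small $\sigma$, we have $\ln(1+(1+\delta)s)\ge s$ on $[0,2\sigma]$. Thus a slot with received energy at least $(1+\delta)z$ conveys at least $z$, for every $z\le\sigma/n$. In particular, the unpaired devices can offload directly.

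Within a pair, put $X=(\beta/|x|^2)^\alpha$ and $Y=(\beta/|y|^2)^\alpha$. The far device spends all its energy in one slot. By (25) its partner decodes, and the AP obtains at least the fraction $\min\{X,1\}$ of the packet. The partner then sends the remainder and its own packet in two slots. Its energy suffices if

$$
Y\ge2-\min\{X,1\}.
$$

This holds because $Y\ge1$ and, by (25), $X+Y\ge2\sqrt{XY}\ge2$. The total time is at most $3/4$. Letting $\delta\to0$ completes the proof. ∎
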